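# Numerical Rank Bounds the Steps of a Karmarkar-Type Algorithm on Box-Constrained ℓ₁ Programs with Gaussian Costs and Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear program $\min\{c^Tu+\|Au-b\|_1:\|u\|_\infty\le1\}$. The $m\times n$ matrix $A$ is arbitrary and fixed, with norm polynomial in $N=m+n$, while $b$ and $c$ have independent standard normal entries. Let $r$ count the singular values of $A$ above a threshold of order $1/\sqrt{\ln N}$. We prove that a barrier method, each of whose steps is a step of Karmarkar's algorithm for a certified lower bound, finds the exact optimum in $O((\ln N+\sqrt{r\ln N})\ln N\ln\ln N)$ steps with probability $1-O(1/N)$. For methods that stay within a constant factor of the central path, both the square root of $r$ and the threshold are best possible up to logarithmic factors.

## 1. Introduction

Interior point methods use far fewer iterations than their worst-case bounds allow. Todd [16] traced this, for Karmarkar's algorithm [11], to the shape of the projected cost vector. If that vector is rotationally symmetric, then none of its components is large and a long step is possible. He arrived at an "anticipated" cost of $O(\ln N)$ iterations per bit of precision, and Mizuno, Todd and Ye [14] treated primal-dual methods similarly. As Todd pointed out, the assumption is made afresh at each iteration and need not come from any distribution on the problem.

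Rigorous analyses have kept a power of the dimension. Examples are the average-case bound of Anstreicher, Ji, Potra and Ye [3] and the smoothed bound of Dunagan, Spielman and Teng [8], which is of order $\sqrt N$ times a logarithm. Spielman and Teng [15] conjectured that the latter can be lowered. In these works the constraint matrix is random. For arbitrary data, Lee and Sidford [13] reweight the barrier and need about $\sqrt{\operatorname{rank}}$ iterations per bit.

We assume rotational symmetry only once, for the costs and right-hand side, and allow any constraint matrix. The programs have bounded variables and $\ell_1$-penalized constraints, and the noise has unit variance. We show that the feature Todd needed, the absence of large components, persists along the central path. The loss depends on the *numerical rank* $r$, the number of singular values above a threshold of order $1/\sqrt{\ln N}$.

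For centered data and polynomially bounded $\|A\|$, a bit of precision costs $O((\ln N+\sqrt{r\ln N})\ln\ln N)$ steps, and $O(\ln N)$ bits determine the exact solution. When $r=O(\ln N)$, this is the anticipated rate up to a factor $\ln\ln N$. Such a matrix may have full rank and may be sparse, structured or arbitrarily ill-conditioned. Even for $r=0$ its rows may have $\ell_1$-norm of order $\sqrt{N/\ln N}$, so the program need not decouple.

There are two restrictions beyond the form of the program. First, our algorithm has its own rules for lower bounds and step sizes, and we do not analyze the two step rules of [16]. Second, nothing is gained when $r$ is comparable to $N$. We prove that this second restriction is unavoidable for methods that follow the central path.

The main idea is to condition on the absolute values of the coordinates of a central point. These fix the scaled projection up to signs, and after a low-rank correction the signs form a weakly interacting Ising model. We handle that model by a decomposition of Bauerschmidt and Bodineau [4]. Averaging over signs was used for the curvature of the central path in [6], and tree expansions with independent random signs appear in the study of message passing [7].

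Section 2 describes the algorithm and reduces its analysis to a property we call flatness. Section 3 collects estimates for random signs, and Section 4 proves flatness. Section 5 counts the steps, and Section 6 gives the lower bound.

## 2. The Algorithm

Throughout, $e$ is a vector of ones and $\|\cdot\|$ is the Euclidean or operator norm. Products, quotients and functions of vectors are taken componentwise. The letter $C$ denotes an absolute constant that may change from line to line. Arithmetic is exact.

Let $A$ be a fixed $m\times n$ matrix and $N=m+n$. We study

$$(\mathrm{LP})\qquad \min\ c^Tu+\|Au-b\|_1,\qquad -e\le u\le e,$$

under the assumption

$$h:=-(c,b)\ \text{ is normal with mean } \bar h \text{ and covariance } I. \tag{1}$$

Put $H=10+N+\|A\|+\|\bar h\|$, $\Lambda=\ln H$ and $\theta=\theta_0/\sqrt\Lambda$. Let $r$ be the number of singular values of $A$ exceeding $\theta$, and set

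$$R=C_0\big(\Lambda+\sqrt{r\Lambda}+\|\bar h\|\big). \tag{2}$$

The positive absolute constants $\theta_0$ and $C_0$ are fixed in Section 4.

We write (LP) in standard form, $\min\{\tilde c^Tx:\tilde Ax=\tilde b,\ x\ge0\}$, with $2N$ variables $x_{j,\pm}$. For $j\le n$ they are $x_{j,\pm}=1\mp u_j$. For $j=n+i$ they have unit cost and satisfy $x_{j,+}-x_{j,-}=(Au-b)_i$. Let $\mathcal L$ be the null space of $\tilde A$.

The central point $x(\mu)$ minimizes $\tilde c^Tx-\mu\sum\ln x_{j,\pm}$ over the feasible set. Let $y$ be the vector of multipliers of the $m$ rows, and put $z=(u,y)\in(-1,1)^N$. The optimality conditions are

$$\psi(z)+Mz=h,\qquad \psi(t)=\frac{\mu}{1-t}-\frac{\mu}{1+t},\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}, \tag{3}$$

$$x_{j,\pm}=1\mp z_j\quad(j\le n),\qquad x_{j,\pm}=\frac{\mu}{1\mp z_j}\quad(j>n). \tag{4}$$

We have $\psi'\ge2\mu$. Hence, for any skew-symmetric $M$, solutions $z,z'$ of (3) for data $h,h'$ satisfy

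$$(h-h')^T(z-z')\ge2\mu\|z-z'\|^2. \tag{5}$$

The map $z\mapsto h$ is also proper with nonsingular Jacobian, so it is a diffeomorphism from $(-1,1)^N$ onto $\mathbb R^N$.

The Newton step for parameter $\mu$ from a feasible $x>0$ is

$$x^+=2x-x^2s/\mu,\quad\text{where } s\in\tilde c+\mathcal L^\perp \text{ is determined by } x^+-x\in\mathcal L. \tag{6}$$

**Algorithm.** Put $\delta=1/(1000R)$. Start with $\mu=H^4$, $u=0$ and $x_{n+i,\pm}=\mu\mp b_i/2$. While $\mu>H^{-12}$, divide $\mu$ by $1+\delta$ and take $i_0=\lceil\log_2\log_2(200N)\rceil$ steps (6). Finally, set to zero the variables smaller than $H^{-4}/(4N)$, and solve $\tilde Ax=\tilde b$ for the others.

The usual analysis needs $\delta=O(1/\sqrt N)$ because $\|e\|=\sqrt{2N}$. We look for a norm in which $e$ is shorter. Let $W$ be a subspace of $\mathbb R^{2N}$, and let $P$ and $Q$ be the orthogonal projections onto $W$ and $W^\perp$. Call $W$ **$R$-flat** if some norm $\|\cdot\|_*$ satisfies, for all $v$ and $w$,

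$$\begin{gathered}\|v\|_\infty\le\|v\|_*\le\|v\|,\qquad \|Pv\|_*,\ \|Qv\|_*\le2\|v\|_*,\\ \|vw\|_*\le3\|v\|_*\|w\|_*,\qquad \|e\|_*\le R.\end{gathered} \tag{7}$$

We apply this to the scaled null space $W_\mu=\operatorname{diag}(x(\mu))^{-1}\mathcal L$. The scaled cost vector at $x(\mu)$ has projection $\mu Pe$. Flatness thus bounds the components of the projected cost vector by $2R\mu$.

Suppose $W_{\bar\mu}$ is $R$-flat. Let $\bar x=x(\bar\mu)$ and $\mu=\bar\mu/(1+\delta)$, and let $x=\bar x(e+\xi)$ be feasible with $\|\xi\|_*\le0.01$. In (6) write $x^+=\bar x(e+\xi^+)$ and $\bar xs/\mu=e+p$. Then $\xi^+\in W_{\bar\mu}$, $p\in\delta e+W_{\bar\mu}^\perp$, and

$$\xi^++p=-k,\qquad k:=\xi^2+(2\xi+\xi^2)p.$$

Hence $p=\delta Pe-Qk$ and $\xi^+=-\delta Pe-Pk$. By (7),

$$\|k\|_*\le0.0003+0.061\|p\|_*,\qquad \|p\|_*\le0.002+2\|k\|_*.$$

So $\|k\|_*\le0.0005$ and $\|\xi^+\|_*\le0.003$. All further steps with this $\mu$ therefore keep $\|\xi\|_*\le0.01$.

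Let $d=\xi^+-\xi$, and let $d^+$ be the next increment. Equation (6) says that $e+p=(e+\xi)^{-1}-(e+\xi)^{-2}d$. Subtracting this from the same relation one step later and projecting gives

$$P\big[(e+\xi^+)^{-2}d^+\big]=P\big[(e+\xi)^{-2}(e+\xi^+)^{-1}d^2\big].$$

By the Neumann series, multiplication by $(e+\xi)^{-1}$ or $(e+\xi^+)^{-1}$ is within $0.031$ of the identity in the operator norm induced by $\|\cdot\|_*$. As $Pd^+=d^+$, we get $\|d^+\|_*\le0.126\|d^+\|_*+6.6\|d\|_*^2$, so $\|d^+\|_*\le8\|d\|_*^2$.

The first increment has norm at most $0.02$. The iterates thus converge to a positive fixed point of (6), which is $x(\mu)$. After $i$ steps the error in $\xi$ is at most $2^{-2^i}$ in every component. Taking $i=i_0$ yields:

**Lemma 1.** *Let $W_{\bar\mu}$ be $R$-flat, let $x$ be feasible with $\|x/x(\bar\mu)-e\|\le0.01$, and let $\mu=\bar\mu/(1+\delta)$. Then $i_0$ steps (6) lead to a feasible point with $\|x/x(\mu)-e\|\le0.01$. Every iterate is componentwise within one percent of $x(\bar\mu)$.*

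These steps are steps of the standard-form variant [2,9] of Karmarkar's algorithm, by an equivalence due to Gill et al. [10]. Here is the verification. Write $s=\tilde c-\tilde A^T\pi$ and $X=\operatorname{diag}(x)$. The entries of $xs/\mu=2e-x^+/x$ lie in $(0.97,1.03)$. So $s>0$, and $\zeta=\tilde b^T\pi-\mu$ is a lower bound on the optimal value.

With this bound, the transformed problem has matrix $[\tilde AX,-\tilde b]$ and cost $(X\tilde c,-\zeta)$. The vector $(xs,\mu)$ lies in the null space of that matrix and differs from the cost by an element of its row space. Karmarkar's projected cost vector is therefore $\bar g=(xs,\mu)-\mu'e$, where $\mu'$ is the mean entry of $(xs,\mu)$. The point $e-\bar g/(2\mu-\mu')$ is proportional to $(x^+/x,1)$, so it transforms back to $x^+$.

## 3. Probabilistic Analysis of Signs

For $F:\{\pm1\}^k\to\mathbb R^p$, form the matrix whose $i$th column is $F(\sigma^i)-F(\sigma)$, where $\sigma^i$ is $\sigma$ with its $i$th sign reversed. Let $\operatorname{Lip}F$ be the maximum over $\sigma$ of the operator norm of this matrix.

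A matrix with entries bounded in modulus by $|B_{ji}B'_{ji}|$ has absolute row and column sums at most $\|B\|\|B'\|$, so its norm is at most $\|B\|\|B'\|$. The product rule and Taylor's formula then give, for a scalar function $\chi$,

$$\begin{aligned}\operatorname{Lip}(FG)&\le\|F\|_\infty\operatorname{Lip}G+\|G\|_\infty\operatorname{Lip}F+\operatorname{Lip}F\operatorname{Lip}G,\\ \operatorname{Lip}\chi(F)&\le\|\chi'\|_\infty\operatorname{Lip}F+\tfrac12\|\chi''\|_\infty(\operatorname{Lip}F)^2.\end{aligned} \tag{8}$$

Let $J$ be symmetric with zero diagonal and $\|J\|\le\varepsilon\le1/5$. Let $E_f$ denote expectation under the Ising law, which is proportional to $\exp(\sigma^TJ\sigma/2+f^T\sigma)$.

We use two standard facts. The inequality $E\exp(G-EG)\le\exp(C\lambda^2)$ holds in each of these cases:

- $G$ is a real function of independent, possibly biased, signs, and $\operatorname{Lip}G\le\lambda$ [5, Theorem 6.7].
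- $G$ is a $\lambda$-Lipschitz function of a vector with density $\exp(-V)$, where $\nabla^2V\succeq I/2$ [12, Chapter 5].

Following [4], take $f=0$, put $J'=J+I/4$, and let $\varphi$ be $J'^{1/2}\sigma$ plus an independent standard normal vector. The joint density is proportional to $\exp(-\|\varphi\|^2/2+\varphi^TJ'^{1/2}\sigma)$. Given $\varphi$, the signs are therefore independent, with fields $J'^{1/2}\varphi$. The marginal law of $\varphi$ has $\nabla^2V\succeq I-J'\succeq I/2$.

The derivative of $E[G\mid\varphi]$ with respect to the $i$th field is the conditional covariance of $G$ and $\sigma_i$. Its modulus is at most the conditional mean of $|G(\sigma^i)-G(\sigma)|$. Hence $E[G\mid\varphi]$ is $(\operatorname{Lip}G)$-Lipschitz in $\varphi$, and the two facts give $E_0\exp(G-E_0G)\le\exp(C(\operatorname{Lip}G)^2)$.

Apply this to $G+f^T\sigma$. Since $E_0\sigma=0$ and $E_0\exp(f^T\sigma)\ge1$,

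$$E_f\exp(G-E_0G)\le\exp\big(C(\operatorname{Lip}G)^2+C\|f\|^2\big). \tag{9}$$

Jensen's inequality, applied to multiples of $G$, now gives $|E_fG-E_0G|\le C\|f\|\operatorname{Lip}G$.

Next, conditioning each sign on the others shows that $E_f\sigma=E_f\tanh(f+J\sigma)$. By (8), $\operatorname{Lip}\tanh(f+J\sigma)\le3\varepsilon$. So $E_f\sigma$ is within $C\varepsilon\|f\|$ of $E_0\tanh(f+J\sigma)$. The function $a\mapsto E_0\tanh(a+(J\sigma)_j)-\tanh a$ vanishes at zero by symmetry, and its derivative is at most $E_0|(J\sigma)_j|\le C\varepsilon$ in modulus. We obtain:

**Lemma 2.** *If $\|J\|\le\varepsilon\le1/5$, then (9) holds and $\|E_f\sigma-\tanh f\|\le C\varepsilon\|f\|$.*

Now let $X$ be a random vector of dimension at most $2H$ with

$$E\exp(a^TX)\le\exp(\|a\|^2/2+t_0)\quad\text{for all }a. \tag{10}$$

A standard normal vector satisfies (10) with $t_0=0$. If $F$ is odd and $\operatorname{Lip}F\le\lambda$, then by (9) the vector $F/(C\lambda)$ satisfies (10) under $E_f$, with $t_0=C\|f\|^2$.

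Let $B$ be diagonal with entries in $[0,1]$. Averaging (10) over $a=Bg/\sqrt2$, with $g$ standard normal, gives $E\exp(\|BX\|^2/4)\le\exp(t_0+\|B\|_F^2/2)$. Markov's inequality yields the first estimate below. The second follows by applying the first to every coordinate set $U$, with $t+|U|(\Lambda+2)$ in place of $t$.

**Lemma 3.** *Under (10), for $t>0$, each of the following has probability at least $1-\exp(-t)$:*

$$\|BX\|^2\le2\|B\|_F^2+4(t+t_0);\qquad \|X_U\|\le3\sqrt{|U|\Lambda}+2\sqrt{t+t_0}\ \text{ for all }U.$$

## 4. Probabilistic Analysis of the Projected Cost Vector

The singular value decomposition of $A$ gives $M=M_0+M_1$, with both terms skew-symmetric, $\|M_0\|\le\theta$ and $\operatorname{rank}M_1\le2r$. We first replace $-M_1z$ in (3) by a fixed vector $\ell$. Thus fix $\mu>0$, let $g$ be standard normal, and let $z=z^\ell$ solve

$$\psi(z)+M_0z=g+\ell. \tag{11}$$

For any $z\in(-1,1)^N$, define $x$ by (4) and put $W(z)=\operatorname{diag}(x)^{-1}\mathcal L$. Here $\mathcal L$ is still the null space for the full matrix $A$.

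Put $K=1000$ and $\bar\ell_j=\min(|\ell_j|,K)$. Let $t\ge\Lambda$ and $D=C_1t$, and assume that $\|\bar\ell\|^2\le D$. We will take $C_1\ge1$ large and $\theta_0$ small. The constants $C$ in the next four steps depend on neither.

We show that $W(z)$ is flat, and that $\ell^Tz>0$ when $\|\bar\ell\|^2=D$. The second fact will confine the actual vector $-M_1z$.

**The conditional law.** Put $a=|\psi(z)|$, $v=M_0z$ and $w=\psi(z)-\ell=g-v$. With $L=9\sqrt\Lambda$, define

$$S=\{j:|\ell_j|>K\},\qquad T=S\cup\{j:a_j>L+K\}.$$

Then $|w_j|>L$ on $T\setminus S$. Let $\mathcal F$ be the information consisting of $|z|$ and the signs of $z$ on $T$. Let $\sigma$ be the vector of remaining signs, extended by zeros on $T$.

Let $a'$ and $z'$ equal $a$ and $|z|$ off $T$, and zero on $T$. Let $z^0$ equal $z$ on $T$ and zero elsewhere. Let $w^0$ equal $w$ on $T$ and $-\ell$ elsewhere. Then

$$g=g^0+V\sigma,\qquad g^0=w^0+M_0z^0,\qquad V=\operatorname{diag}(a')+M_0\operatorname{diag}(z'),$$

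where $g^0$ and $V$ are determined by $\mathcal F$.

The density of $z$ is proportional to $\exp(-\|g\|^2/2)\det(\operatorname{diag}\psi'(z)+M_0)$. Since $\psi'$ is even, *the determinant does not depend on the signs*. Given $\mathcal F$, the signs off $T$ therefore have an Ising law, in which $J$ is the off-diagonal part of $-V^TV$ and $f=-V^Tg^0$.

Define the $\mathcal F$-measurable quantity $Y=\sqrt D+\|w_T\|+\|a'\ell\|$. We have $\sqrt{|T|}\le\sqrt D/K+\|w_T\|/L\le Y$. Expanding $V^TV$ and $V^Tg^0$ gives

$$\|J\|\le\varepsilon:=6\theta(L+K)\le C\theta_0,\qquad \|f-a'\ell\|\le\varepsilon Y,\qquad \|f\|\le2Y. \tag{12}$$

For small $\theta_0$, Section 3 applies.

**The magnitudes.** Let $B$ be diagonal, with entries $1$ on $T$ and $\bar\ell_j/K$ off $T$. Then $\|B\|_F^2\le2Y^2$. The vector $v$ is the sum of $M_0z^0$, whose norm is at most $\theta Y$, and an odd function of $\sigma$ with $\operatorname{Lip}\le2\theta$. By Lemma 3, with probability at least $1-\exp(-t)$,

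$$\|v_T\|+\|\bar\ell v\|\le(1+K)\|Bv\|\le C\theta Y. \tag{13}$$

Each of the following also has probability at least $1-\exp(-t)$:

$$\begin{gathered}\|g_U\|\le\tfrac L3\sqrt{|U|}+2\sqrt t\ \text{ for all }U,\qquad \|\bar\ell g\|^2\le2D+4K^2t,\\ \sum\{\bar\ell_j^2:|g_j+\ell_j|\le\tfrac15\}\le D/3+K^2t.\end{gathered} \tag{14}$$

The first two come from Lemma 3. For the third, the events $|g_j+\ell_j|\le1/5$ are independent and have probability at most $1/6$. Their indicators $I_j$ thus satisfy $E\exp(\lambda I_j)\le\exp(\lambda/3)$ for $0\le\lambda\le1$. Take $\lambda=\bar\ell_j^2/K^2$ and apply Markov's inequality.

Assume (13) and (14). Using $L\sqrt{|T\setminus S|}\le\|w_{T\setminus S}\|$ and $a\le|\ell|+|g|+|v|$, we find

$$\|w_{T\setminus S}\|\le3\sqrt t+C\theta Y,\qquad \|w_S\|\le\sqrt{2D/K^2+4t}+C\theta Y,\qquad \|a'\ell\|\le C\sqrt D+C\theta Y.$$

Adding these gives $Y\le C\sqrt D+C\theta Y$, so $Y\le C\sqrt D$ for small $\theta_0$. Moreover, $a_j\le1/10$ forces $|g_j+\ell_j|\le1/5$ or $|v_j|\ge1/10$. With $D_0=t+\theta^2D$ we conclude that

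$$\begin{gathered}Y\le C\sqrt D,\qquad \|w_S\|^2\le4D/K^2+CD_0,\qquad \|w_{T\setminus S}\|^2\le CD_0,\\ \sum\{\bar\ell_j^2:a_j\le\tfrac1{10}\}\le D/3+CD_0.\end{gathered} \tag{15}$$

The event (15) is $\mathcal F$-measurable and has probability at least $1-4\exp(-t)$. In the next two steps we condition only on a value of $\mathcal F$ satisfying (15).

**The sign of $\ell^Tz$.** Suppose $\|\bar\ell\|^2=D$, and put $\hat z=z/\psi^{-1}(1)$. Since $\psi^{-1}$ is odd, increasing, and concave on $[0,\infty)$,

$$\min(1,a_j)\le|\hat z_j|\le\max(1,a_j).$$

We bound the terms of $\ell^T\hat z$ in three groups, using $\psi(z_j)=\ell_j+w_j$.

- For $j\in S$ we have $\ell_j\hat z_j\ge K-4w_j^2$. Indeed, if $|w_j|\le|\ell_j|/2$, the term is at least $|\ell_j|$. Otherwise it is at least $-|\ell_jw_j|\ge-2w_j^2$, and $2w_j^2\ge K$.
- For $j\in T\setminus S$ we have $\ell_j\hat z_j\ge-K|w_j|\ge K-2Kw_j^2$.
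- The remaining terms sum to $p^T\sigma$, where $p_j=\ell_j|\hat z_j|$ off $T$ and $p_j=0$ on $T$. Here $\|p\|\le Y$. Each $p_j\tanh(a_j\ell_j)$ is nonnegative. If $j\notin T$ and $a_j>1/10$, it is at least $(|\ell_j|/10)\tanh(|\ell_j|/10)\ge\ell_j^2/(20K)$.

With (15), these give

$$\sum_{j\in T}\ell_j\hat z_j+p^T\tanh(a'\ell)\ \ge\ \frac D{30K}-\frac{16D}{K^2}-CD_0\ \ge\ \frac D{60K}-CD_0.$$

Let $\lambda=C_1^{-1/2}$. Convexity of the logarithmic moment generating function, followed by Lemma 2 and (12), yields

$$\ln E_f\exp(-\lambda p^T\sigma)\le-\lambda p^TE_{f-\lambda p}\,\sigma\le-\lambda p^T\tanh(a'\ell)+C\lambda(\varepsilon+\lambda)D.$$

Since $t/\lambda=\lambda D$, Markov's inequality shows that, with conditional probability at least $1-\exp(-t)$,

$$\ell^T\hat z\ge\frac D{60K}-C(\varepsilon+\lambda)D\ge1. \tag{16}$$

The last inequality holds once $C_1$ is large and $\theta_0$ is small. We now fix both constants.

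**Construction of the norm.** For any $j$, the map $(d_{j,+},d_{j,-})\mapsto(-d_{j,-},-d_{j,+})$ preserves $\mathcal L$. Interchange the coordinates $(j,+)$ and $(j,-)$ whenever $z_j<0$. This does not affect flatness, and by (4) it turns $W(z)$ into $\Sigma W(|z|)$. Here $\Sigma$ is diagonal, with the sign of $z_j$ at both $(j,\pm)$.

The projections $P_0$ and $Q_0$ onto $W(|z|)$ and its complement are determined by $\mathcal F$. Let $\hat\sigma\in\mathbb R^{2N}$ have entry $\sigma_j$ at both $(j,\pm)$, so that $\operatorname{Lip}\hat\sigma\le3$.

Take $0<\gamma\le\kappa\le1/400$ with $6\kappa^2\le\gamma$, to be specified shortly. Let $\chi$ be the odd function whose derivative is $1$ on $[0,\kappa]$, falls linearly to $0$ on $[\kappa,2\kappa]$, and is $0$ afterwards. Define functions of $\sigma$, called *words*, as follows.

- The two words of order $1$ are $\gamma P_0\hat\sigma$ and $\gamma Q_0\hat\sigma$.
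- Words $F,F'$ of orders $k,k'$ produce two words of order $k+k'$, namely $P_0[\hat\sigma\chi(F)\chi(F')]$ and $Q_0[\hat\sigma\chi(F)\chi(F')]$.

We keep the words of order at most $k_0=\lceil\log_22N\rceil$. There are at most $16^k$ of order $k$, hence at most $H^C$ in all.

By induction, every word is odd and has $\operatorname{Lip}\le3\gamma$. Indeed, $|\chi|\le2\kappa$, and (8) gives successively

$$\operatorname{Lip}\chi(F)\le8\gamma,\qquad \operatorname{Lip}[\chi(F)\chi(F')]\le96\kappa\gamma,\qquad \operatorname{Lip}[\hat\sigma\chi(F)\chi(F')]\le384\kappa\gamma+12\kappa^2\le3\gamma.$$

By Lemma 3 and a union bound, with conditional probability at least $1-\exp(-t)$,

$$\|F_U\|\le C_2\gamma\big(\sqrt{|U|\Lambda}+\sqrt D\big)\quad\text{for all words }F\text{ and all sets }U,$$

where $C_2\ge1$ is absolute. Choose $\kappa=2C_2\gamma\sqrt\Lambda$ and $\gamma=\gamma_0/\Lambda$. A small absolute $\gamma_0$ meets the conditions above. Taking $U=\{i:|F_i|>\kappa\}$ gives

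$$\|F-\chi(F)\|\le\|F_U\|\le2C_2\gamma\sqrt D. \tag{17}$$

Evaluate the words at the actual signs and set $v_F=\Sigma\chi(F)$. Let $W'$ be any subspace whose projection is within $1/H$ of the projection onto $\Sigma W(|z|)$. With $\beta=2+C\gamma\sqrt D$, the following hold.

1. $\|v_F\|_\infty\le1$, and $v_F$ is within distance $\beta$ of $W'$ or of $W'^\perp$.
2. $\gamma e$ is within $\beta$ of the sum of the two vectors $v_F$ of order $1$.
3. If $F,F'$ have total order $k\le k_0$, then $v_Fv_{F'}$ is within $\beta$ of the sum of two such vectors of order $k$.

The first follows from (17) and $\sqrt{2N}/H\le1$. For the third, add the two words produced by $F,F'$ and multiply by $\Sigma$. The result is $v_Fv_{F'}$ with the coordinates belonging to $T$ set to zero. Those coordinates have norm at most $4\kappa^2\sqrt{2|T|}\le C\gamma\sqrt D$, and (17) does the rest. The second is proved in the same way.

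Writing $k(F)$ for the order of $F$, define

$$\|v\|_*=\min_\alpha\Big\{\sum_F|\alpha_F|\,\beta^{k(F)}+\Big\|v-\sum_F\alpha_Fv_F\Big\|\Big\}.$$

This is a norm with $\|v\|_\infty\le\|v\|_*\le\|v\|$. It suffices to check the projection and product bounds in (7) on the vectors $v_F$ and on the Euclidean remainders.

By property 1, each projection of $v_F$ has norm $\|\cdot\|_*$ at most $\beta^{k(F)}+\beta\le2\beta^{k(F)}$. By property 3, a product of total order $k\le k_0$ has norm at most $2\beta^k+\beta\le3\beta^k$. If $k>k_0$, its Euclidean norm is at most $\sqrt{2N}\le\beta^k$. The bounds involving remainders follow from $\|P\|,\|Q\|\le1$ and $\|vw\|\le\|v\|_\infty\|w\|$. Finally, property 2 gives $\|e\|_*\le3\beta/\gamma\le C(\Lambda+\sqrt D)$. Together with (16), this establishes:

**Lemma 4.** *Let $\mu>0$, $t\ge\Lambda$ and $\|\bar\ell\|^2\le C_1t$. With probability at least $1-6\exp(-t)$, both of the following hold.*

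*(a) Every subspace whose projection is within $1/H$ of the projection onto $W(z^\ell)$ is $C(\Lambda+\sqrt{C_1t})$-flat.*

*(b) If $\|\bar\ell\|^2=C_1t$, then $\ell^Tz^\ell/\psi^{-1}(1)\ge1$.*

**Restoring the large singular values.** Let $H^{-12}\le\mu\le H^4$, and let $\mathcal B$ be the ball of radius $H^2$ in the range of $M_1$.

By (5) and (11), both $z^\ell$ and $\psi(z^\ell)$ are $(1+1/\mu)$-Lipschitz in $\ell$. Each $\ln x_{j,\pm}$ is a $(2/\mu)$-Lipschitz function of $\psi(z_j)$, and the projection onto $\operatorname{diag}(x)^{-1}\mathcal L$ is $C$-Lipschitz in $\ln x$. Also $\psi^{-1}(1)\ge1/(2\mu+1)$. Hence the projection in (a) and the quantity in (b) are $H^C$-Lipschitz on $\mathcal B$, for every $g$.

The sets $\{\ell\in\mathcal B:\|\bar\ell\|^2\le D\}$ and $\{\ell\in\mathcal B:\|\bar\ell\|^2=D\}$ therefore contain sufficiently fine nets with at most $H^{Cr}$ points each. Apply Lemma 4 at these points. Outside an event of probability $12H^{Cr}\exp(-t)$, the subspace $W(z^\ell)$ is $C(\Lambda+\sqrt D)$-flat throughout the first set, and $\ell^Tz^\ell>0$ throughout the second.

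Now let $z$ solve (3) with $h=g$, and put $\ell=-M_1z\in\mathcal B$. Then $z=z^\ell$, and $\ell^Tz^\ell=0$ by skew-symmetry. Suppose $\|\bar\ell\|^2>D$. Then $\lambda\ell$ lies in the second set for some $\lambda\in(0,1)$. But (5) gives $\ell^Tz^{\lambda\ell}\le\ell^Tz^\ell=0$, a contradiction. Thus $\ell$ lies in the first set, and $W_\mu=W(z^\ell)$ is flat.

Finally, by the Cauchy–Schwarz inequality, an event of probability $q$ for standard normal $h$ has probability at most $\exp(\|\bar h\|^2/2)\sqrt q$ under (1). Take $t=C(r+1)\Lambda+\|\bar h\|^2$ with $C$ large, and then take $C_0$ in (2) large. The result is:

**Theorem 1.** *For every matrix $A$ and every $\mu\in[H^{-12},H^4]$, under assumption (1), the subspace $W_\mu$ of (LP) is $R$-flat with probability at least $1-H^{-3}$. On this event, every component of the projected cost vector $\mu Pe$ at $x(\mu)$ is at most $2R\mu$ in modulus.*

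## 5. Probabilistic Analysis of the Number of Steps

The algorithm uses $O(R\Lambda)=O(H^2)$ values of $\mu$, all fixed in advance. By Theorem 1, with probability $1-O(1/H)$, the subspace $W_\mu$ is $R$-flat at each of these values above $H^{-12}$.

By Markov's inequality, $\|h-\bar h\|\le H$ with probability at least $1-1/H$. At $\mu=H^4$, inequality (5) then gives $\|z\|\le\|h\|/(2\mu)\le H^{-3}$. By (4), the starting point satisfies $\|x/x(\mu)-e\|\le4H^{-3}\le0.01$. Lemma 1 therefore applies throughout the run.

It remains to justify the final rounding, which follows the approach of [15,17]. A point $z\in[-1,1]^N$ gives an optimal primal-dual pair $(x^*,s^*)$ exactly when $h-Mz$ lies in the normal cone of the cube at $z$. Put $\omega=z+h-Mz$. Then $z$ is the point $z(\omega)$ of the cube nearest to $\omega$, and

$$h=G(\omega):=\omega-z(\omega)+Mz(\omega),\qquad x^*_{j,\pm}+s^*_{j,\pm}\ge\min(|\omega_j\mp1|,2).$$

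The hyperplanes $\omega_j=\pm1$ cut $\mathbb R^N$ into cells. On each cell $G$ is affine, with partial derivatives of norm at most $H$. The images of the hyperplanes and of the cells where $G$ is singular have measure zero. Almost surely, then, the set of solutions $\omega$ is finite. It is also nonempty and convex, so it is a single point. Consequently $\omega$ has density proportional to $|\det G'(\omega)|\exp(-\|G(\omega)-\bar h\|^2/2)$.

When $\|G(\omega)-\bar h\|\le H$, moving one coordinate by at most $H^{-2}$ within a cell reduces this density by a factor of at most $\exp(2)$. Put $\eta=H^{-4}$. There are $4N$ slabs of width $\eta$ adjacent to the hyperplanes. Each has $\lfloor H^2\rfloor$ disjoint translates, by distances at most $H^{-2}$, within the same cells. So $\omega$ avoids all the slabs with probability $1-O(1/H)$, and then $x^*+s^*\ge\eta e$.

With $s(\mu)=\mu/x(\mu)$, orthogonality gives $x(\mu)^Ts^*+s(\mu)^Tx^*=2N\mu$. At the final value $\mu\le H^{-12}$, it follows that

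$$x_k(\mu)\ge\frac{\eta}{2N}\ \text{ if }x_k^*>0,\qquad x_k(\mu)\le\frac{2N\mu}{\eta}\le\frac{\eta}{50N}\ \text{ otherwise}.$$

The algorithm thus identifies the support of $x^*$. A second solution of $\tilde Ax=\tilde b$ vanishing off this support would give a segment of optimal points, so the last linear system returns $x^*$. This proves our main result.

**Theorem 2.** *For every matrix $A$, under assumption (1), with probability $1-O(1/H)$ the algorithm finds the exact optimal solution of (LP) after*

$$O\Big(\big(\Lambda+\sqrt{r\Lambda}+\|\bar h\|\big)\,\Lambda\ln\Lambda\Big)$$

*steps (6) and one further linear solve. Here $\Lambda=\ln(10+N+\|A\|+\|\bar h\|)$, and $r$ counts the singular values of $A$ above $\theta_0/\sqrt\Lambda$. Each halving of $\mu$ takes $O(R\ln\Lambda)$ steps.*

Dividing $A$, $b$ and $c$ by a common positive number does not change the optimal $u$, and always $r\le\|A\|_F^2/\theta^2$. This gives a smoothed bound in the normalization of [8], although for a different form of program and with $A$ left unperturbed.

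**Corollary.** *Let $\|A\|_F^2+\|\bar b\|^2+\|\bar c\|^2\le1$ and $1/N\le\tau\le1$. Obtain $b,c$ from $\bar b,\bar c$ by adding independent centered normal noise of variance $\tau^2$ to each entry. With probability $1-O(1/N)$, (LP) is solved exactly in $O(\tau^{-1}\ln^2N\ln\ln N)$ steps.*

## 6. Probabilistic Analysis of a Hard Family

As in [1], we bound the number of steps from below by counting line segments near the central path. Fix $\rho\ge1$. A *$\rho$-path* is a polygonal path of feasible points, each satisfying $x(\mu)/\rho\le x\le\rho x(\mu)$ for some $\mu\le2$. It must begin at such a point with $\mu\ge1$ and end at one with $\mu\le1/N$. By Lemma 1, a successful run of our algorithm contains a $2$-path.

Let $\nu$ be large, and put $\alpha=1/(8\rho^2)$, $B=2\sqrt{\ln\nu}$ and $\Gamma=(2B+6)/\alpha$. The variables are $u_0,\dots,u_\nu$. The matrix $A$ has the rows $\Gamma(u_i-u_0)$ for $1\le i\le\nu$, and $k=\lfloor\sqrt\nu/40\rfloor$ extra rows, each equal to $u_0$. We take $\bar h=0$.

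The rank of $A$ is $\nu+1$. Deleting one column leaves a matrix of norm $\Gamma$, so at most one singular value exceeds $\Gamma$. Appending zero rows or columns changes nothing below.

For large $\nu$, with probability at least $0.95$, we have $|b_i|,|c_i|\le B$ for $1\le i\le\nu$ and $\sqrt\nu/20\le|\sum_{i=0}^\nu c_i|\le3\sqrt\nu$. Assume this. Adding the equations (3) for $u_0,\dots,u_\nu$ cancels the multipliers of the first $\nu$ rows. The other $k$ multipliers lie in $(-1,1)$, so on the central path

$$\sqrt\nu/40\le\Big|\sum_{i=0}^\nu\psi(u_i)\Big|\le4\sqrt\nu. \tag{18}$$

For $1\le i\le\nu$, equations (3) read $\psi(y_i)=\Gamma(u_i-u_0)-b_i$ and $\psi(u_i)=-c_i-\Gamma y_i$. Let $\mu\le2$, so that $\psi(1/2)\le3$. If $u_i-u_0>\alpha$, then $y_i\ge1/2$ and hence $u_i<-1/2$. Symmetrically, $u_i-u_0<-\alpha$ implies $u_i>1/2$. There are two consequences.

- If $|u_0|\ge1/2$, all the $u_i$ have the sign of $u_0$ and modulus at least $3/8$. By (18), $\mu\le6/\sqrt\nu$.
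- If $|u_0|\le1-2\alpha$, then all $|u_i|\le1-\alpha$, so $|\psi(u_i)|\le\mu/\alpha$. By (18), $\mu>1/N$ for large $\nu$.

A $\rho$-path therefore begins with $1-|u_0|>1/(2\rho)$ and ends with $1-|u_0|<1/(4\rho)$. Its coordinate $u_0$ crosses $I=[1-\frac1{2\rho},1-\frac1{4\rho}]$ or $-I$.

Whenever $|u_0|\in I$ on the path, the associated $\mu$ is at most $6/\sqrt\nu$. By (4), the two variables $x_+,x_-$ of each extra row $l$ then satisfy

$$\min(x_+,x_-)\le6\rho/\sqrt\nu,\qquad x_+-x_-=u_0-b_l. \tag{19}$$

Divide $I$ and $-I$ into equal intervals of length $\lambda\in[40\rho/\sqrt\nu,\,80\rho/\sqrt\nu]$. Call an interval *occupied* if its middle third contains $b_l$ for some extra row $l$.

Suppose one segment crossed an occupied interval. Then $x_+\ge\lambda/3$ at one end of the interval and $x_-\ge\lambda/3$ at the other. Both variables would be at least $\lambda/6$ at the midpoint, contrary to (19). So each occupied interval that the path crosses contains a breakpoint in its interior.

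Each of $I$ and $-I$ has $\Omega(\sqrt\nu)$ intervals, and each interval is occupied with probability bounded away from zero. Changing one $b_l$ changes the number of occupied intervals by at most one, so its variance is at most $k$ by the Efron–Stein inequality [5]. Chebyshev's inequality now gives:

**Theorem 3.** *Fix $\rho\ge1$. For all sufficiently large $\nu$ and all $N\ge3\nu$, there is a matrix $A$ with $m+n=N$, rank $\nu+1$, norm polynomial in $\nu$, and second largest singular value $O(\sqrt{\ln\nu})$, with the following property. For standard normal $b$ and $c$, with probability at least $0.9$, every $\rho$-path for (LP) has $\Omega(\sqrt\nu)$ segments. The constants depend only on $\rho$.*

Since $r\le\nu+1$ in this family, the factor $\sqrt r$ in Theorem 2 is necessary for methods that generate $\rho$-paths. Taking $N=3\nu$ shows that, for such methods, the theorem would also fail if the threshold $\theta_0/\sqrt\Lambda$ were raised to a sufficiently large multiple of $\sqrt\Lambda$.

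## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810 (2022).
2. K.M. Anstreicher, "A monotonic projective algorithm for fractional linear programming," Algorithmica 1 (1986) 483–498.
3. K.M. Anstreicher, J. Ji, F.A. Potra and Y. Ye, "Probabilistic analysis of an infeasible-interior-point algorithm for linear programming," Mathematics of Operations Research 24 (1999) 176–192.
4. R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," Journal of Functional Analysis 276 (2019) 2582–2588.
5. S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities (Oxford University Press, 2013).
6. J.-P. Dedieu, G. Malajovich and M. Shub, "On the curvature of the central path of linear programming theory," Foundations of Computational Mathematics 5 (2005) 145–171.
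7. R. Dudeja, Y.M. Lu and S. Sen, "Universality of approximate message passing with semirandom matrices," Annals of Probability 51 (2023).
8. J. Dunagan, D.A. Spielman and S.-H. Teng, "Smoothed analysis of Renegar's condition number for linear programming," arXiv:cs/0302011 (2003).
9. D. Gay, "A variant of Karmarkar's linear programming algorithm for problems in standard form," Mathematical Programming 37 (1987) 81–90.
10. P.E. Gill, W. Murray, M.A. Saunders, J.A. Tomlin and M.H. Wright, "On projected Newton barrier methods for linear programming and an equivalence to Karmarkar's projective method," Mathematical Programming 36 (1986) 183–209.
11. N. Karmarkar, "A new polynomial-time algorithm for linear programming," Combinatorica 4 (1984) 373–395.
12. M. Ledoux, The Concentration of Measure Phenomenon (American Mathematical Society, 2001).
13. Y.T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033 (2019).
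14. S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," Mathematics of Operations Research 18 (1993) 964–981.
15. D.A. Spielman and S.-H. Teng, "Smoothed analysis of interior-point algorithms: termination," arXiv:cs/0301019 (2003).
16. M.J. Todd, "Anticipated behavior of Karmarkar's algorithm," Technical Report No. 879, School of Operations Research and Industrial Engineering, Cornell University, 1989.
17. Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," Mathematical Programming 57 (1992) 325–335.
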